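\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Near-Optimal Calibration Tests\\ for Probability-Feasible Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

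\begin{document}
\maketitle

\begin{abstract}
Reusing calibration evidence across operating laws requires a choice of additional residual moments to test. \citet{preciado} solves this design problem for an $L_2$ relaxation through the eigenvalues of a residual Gram matrix, and shows that the solution can be arbitrarily poor once conditional means must be probability-feasible. We extend the spectral theorem to the feasible problem by optimizing a weight on contexts. With $k$ source tests, the best feasible bias attainable by $b$ arbitrary additions is at most the reweighted spectral value at budget $b$. It is at least the value at budget $b+m$, divided by an eccentricity factor of the forecast domain and by $O(\sqrt{\ln(2+\nu)})$, where $\nu=(k+b)/(m+1)$. The comparison holds at every residual radius, for any context law and any number of shift features. For centered binary forecasts its constant has the optimal order for all $k,b,m$. That constant is asymptotically exact at both ends: $\sqrt{\pi/2}$ as $\nu\to0$ and $\sqrt{2\ln\nu}$ as $\nu\to\infty$.

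On finite contexts, one semidefinite program selects $2k+4b$ tests whose certified bias is at most $11.5$ times the eccentricity times the $b$-test optimum. A larger constant multiple of $k+b$ tests replaces $11.5$ by any number above $\sqrt{\pi/2}$, and certifying a smaller factor is NP-hard. The results concern exact population moments and a frozen controller.
\end{abstract}

\section{Introduction}

A predictive controller misjudges the value of its selected plan by a moment of the forecast residual. When context frequencies change, that moment changes with them, and tests calibrated under the source law may no longer control it. An auditor who can afford a few more tests must decide which ones to add.

The test-design theorem of \citet[Theorem 10.2]{preciado} answers this question for residuals in an $L_2$ ball: add the leading singular directions of the uncovered sensitivities. Conditional means must also lie in the forecast domain at every context. Under that constraint, the spectral value is shown there to be attained only for small residuals, and optimal feasible-bias design is left open. We show that a spectral rule remains nearly optimal at every residual size, provided that the contexts are first reweighted.

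\subsection{A binary example}
\label{sec:example}

The following variant of \citet[Example 10.8]{preciado} shows that a larger budget does not repair the unweighted rule. Let the outcome be binary, the forecast $1/2$, and the sensitivity and source test both equal to one. Fix $c\ge1$ and $0<\varepsilon<1/(2c)$. Partition the contexts into sets $E_1,\ldots,E_c$ of mass $\varepsilon$ and a remainder $E_0$, and let $\sigma=\pm1$ be balanced on each set. Consider the density ratios $1+t^\top\varphi$ with
\[
 \varphi_0=\sigma\mathbf 1_{E_0},\qquad
 \varphi_i=2\varepsilon^{-1/2}\sigma\mathbf 1_{E_i}\quad(1\le i\le c),\qquad
 |t|\le R:=\sqrt\varepsilon/2.
\]
The Gram matrix of the features is diagonal, with entries $1-c\varepsilon,4,\ldots,4$. Given $c$ tests, the unweighted rule selects $\varphi_1,\ldots,\varphi_c$ and leaves worst feasible bias $R(1-c\varepsilon)/2$. The single test $\varphi_0$ leaves only $R\sqrt{c\varepsilon}$. The ratio is unbounded as $\varepsilon\to0$.

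A feasible residual has $|\xi|\le1/2$, so $\E[\omega\xi^2]\le1$ for every positive weight with $\E\omega\le4$. Each such weight gives a different ellipsoidal relaxation. Take $\omega=4(1-\delta)/(c\varepsilon)$ on the small sets and $\omega=4\delta$ on $E_0$. As $\delta\to0$, the leading eigenvector of $R^2\E[\varphi\varphi^\top/\omega]$ selects $\varphi_0$, and the second eigenvalue tends to $R^2c\varepsilon$. The reweighted spectrum thus finds both the better test and its exact feasible bias.

\subsection{Contributions and scope}

Theorem~\ref{thm:main} shows that reweighting works for every instance. Let $W_b^\star$ be the least feasible worst-shift bias attainable with $b$ added tests, and let $\Lambda_b$ be the best reweighted spectral bound. Then
\[
 \frac{\rho}{D}\,\frac{\Lambda_{b+m}}{\Gamma\bigl(\frac{k+b}{m+1}\bigr)}
 \le W_b^\star\le\Lambda_b
 \qquad(b,m\ge0).
\]
Here $\rho$ and $D$ are inner and outer radii of the forecast domain about the forecast, and $\Gamma(\nu)=O(\sqrt{\ln(2+\nu)})$ is explicit. The lower bound is the substantial part. It applies to all bounded tests, including those outside the span of the sensitivity products.

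Theorem~\ref{thm:sharp} shows that $\Gamma$ has the optimal order and the optimal constants in both limits. Theorem~\ref{thm:sdp} gives a polynomial-time design on finite contexts, and Proposition~\ref{prop:hard} gives a matching hardness result for its limiting factor. For binary outcomes, Proposition~\ref{prop:binary} replaces $D/\rho$ by its square root at the cost of one test.

\paragraph{Notation.}
A \emph{field} is a bounded measurable function of the context with vector or matrix values. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle f,\xi\rangle=\E_\mu\tr(f^\top\xi)$. Orthogonality refers to this pairing unless another is named. Eigenvalues are listed in decreasing order, and $\lambda_i=0$ when $i$ exceeds the matrix size.

\section{Related Work}

\paragraph{Calibration and changes of operating law.}
Decision calibration \citep{zhao} and universal adaptability \citep{kim} identify residual moments that support decisions and transfer between populations. Our closest predecessor is \citet{preciado}, whose model we adopt. Besides the spectral theorem, that paper compares the feasible bias of one target with an $L_1$ distance (Proposition 10.7). It also encloses the worst-shift bias of a given design by directional linear programs (Theorem 10.10). The enclosure can be made arbitrarily accurate, but needs exponentially many directions in the residual shift dimension and does not optimize the design.

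\paragraph{Changes of density and quadratic relaxations.}
Replacing a pointwise bound by a weighted $L_2$ bound is Pietsch factorization; see \citet{pisier86}. With no moment constraints and no test budget, the loss is $\sqrt{\pi/2}$ by the little Grothendieck theorem \citep{grothendieck,nesterov}. With moment constraints, the bound of \citet{nrt} loses the square root of a logarithm of the number of contexts. \citet{kisliakov} and \citet{pisier78} extend Grothendieck's theorem to quotients of $L_1$ by reflexive subspaces, which is the qualitative antecedent of the case $r=1$ of Theorem~\ref{thm:reweight}. Gaussian truncation is a standard device in this area. The contribution here is a bound for every eigenvalue index, with sharp dependence on the ratio of the number of constraints to that index.

\paragraph{Sections and widths.}
The proof uses the determinant position of \citet{lewis78} and a Kashin-type section \citep{kashin}, obtained by the random-subspace method of \citet{ptj} and \citet{gordon}. It also uses the waist inequality of \citet{gromov}, which \citet{vershynin} and \citet{klartag} applied to convex geometry. A logarithm of a ratio of dimensions appears in the Gelfand-number inequality of \citet{carlpajor}, where the numerator is the ambient dimension. For general operators on Hilbert space, \citet{ullrich} compares all $s$-numbers of index $b$ within a factor $\sqrt{e(b+1)}$. Remark~\ref{rem:widths} gives a logarithmic or constant comparison of two of them when the target is $L_1$.

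\paragraph{Computation.}
Relaxing a projection to a matrix between $0$ and $I$ with a trace constraint is an established method for widths \citep{vvyz,neykov,lineykov}. We use it in Section~\ref{sec:sdp}; the new part of that guarantee is the comparison with the optimal feasible design. The hardness statement is a reduction from \citet{brs}.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the design problem. Sections~\ref{sec:design}--\ref{sec:proof} state and prove the comparison, and Section~\ref{sec:sharp} establishes its sharpness. Sections~\ref{sec:sdp}--\ref{sec:binary} treat computation and binary outcomes. Section~\ref{sec:discussion} describes the limitations.

\section{Feasible Bias under Declared Operating Shifts}
\label{sec:setup}

Contexts $z$ have an arbitrary source law $\mu$. The frozen forecast $V(z)$ takes values in a compact convex set $\calP\subset\R^d$, written in free coordinates. The field $g$ is the utility sensitivity of the selected plan. If the conditional mean of the outcome is $V+\xi$, the evaluation bias under the context law $w\,d\mu$ is $\langle wg,\xi\rangle$. The source tests span a space $\calS$ of fields with $g\in\calS$ and $\dim\calS\le k$, where $k\ge1$.

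\begin{assumption}[Inner and outer radii]
\label{ass:radii}
There are $0<\rho\le D$ such that, almost surely, $\calP$ contains the ball of radius $\rho$ about $V(z)$ and lies in the ball of radius $D$ about $V(z)$.
\end{assumption}

This is the interior condition of \citet{preciado}, since $D=\operatorname{diam}\calP$ is always allowed. For $\calP=[0,1]$ and $V=1/2$, one can take $\rho=D=1/2$.

The declared density ratios are $w_t=1+t^\top\varphi\ge0$ for $t^\top Ct\le R_{\rm sh}^2$, where $\varphi$ is a centered $\R^s$-valued field and $C\succ0$. Put
\[
 F(z)=R_{\rm sh}\,g(z)\varphi(z)^\top C^{-1/2}\in\R^{d\times s},
 \qquad T\xi=\E_\mu[F^\top\xi].
\]
The products $w_tg$ are then the fields $g+Fu$ with $|u|\le1$.

\begin{definition}[Optimal feasible bias]
Fix a residual radius $0<\kappa\le D$. A residual is \emph{admissible} if $V+\xi\in\calP$ almost surely and $\|\xi\|_{L_2}\le\kappa$. For a finite-dimensional space of fields $\calN\supseteq\calS$, let
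\[
 W(\calN)=\sup\{|T\xi|:\xi\text{ admissible},\ \xi\perp\calN\},
 \qquad
 W_b^\star=\inf_{\dim\calU\le b}W(\calS+\calU).
\]
\end{definition}

Since $g\in\calN$, the number $W(\calN)$ is the largest absolute bias over all declared shifts and all admissible calibrated residuals. At $\kappa=D$ the $L_2$ restriction is vacuous, and only probability feasibility remains.

\section{Reweighted Spectral Test Design}
\label{sec:design}

Consider the convex set of weights
\[
 \Omega=\{\alpha+\beta:\ \alpha>0\text{ a constant},\ \beta\ge0\text{ a scalar field},\
 \kappa^2\alpha+D^2\E_\mu\beta\le1\}.
\]
Let $\calB$ be the set of fields with $|\xi|\le D$ almost surely and $\|\xi\|_{L_2}\le\kappa$. We use the same symbol for vector and matrix fields. Then
\begin{equation}
 \E_\mu[\omega|\xi|^2]\le1\qquad(\omega\in\Omega,\ \xi\in\calB).
 \label{eq:weight}
\end{equation}
Every admissible residual belongs to $\calB$, and every $\R^d$-valued field in $(\rho/D)\calB$ is admissible.

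For a finite-dimensional space $\calN$ of fields, define the weighted residual Gram matrix by
\[
 u^\top K_\omega^{\calN}u=\min_{\psi\in\calN}\E_\mu\frac{|Fu-\psi|^2}{\omega},
 \qquad\text{and set}\qquad
 \Lambda_b=\inf_{\omega\in\Omega}\sqrt{\lambda_{b+1}(K_\omega^{\calS})}.
\]
No outcomes enter these quantities. For $\nu\ge0$, write $\ell=\ln\max\{1,\nu\}$ and, with $1/0=\infty$,
\begin{equation}
 \Gamma(\nu)=\min\left\{\frac1{(\sqrt{2/\pi}-2\sqrt\nu)_+},\
 \sqrt{2\ell+12\ln(1+\ell)+66}\right\}.
 \label{eq:Gamma}
\end{equation}
In particular, $\Gamma(\nu)\le\sqrt{66}$ for $\nu\le1$.

\begin{theorem}[Feasible exposure and near-optimal augmentation]
\label{thm:main}
Under Assumption~\ref{ass:radii}, the following hold for every $0<\kappa\le D$ and all integers $b,m\ge0$.
\begin{enumerate}
\item Let $\omega\in\Omega$, and let $v_i$ be orthonormal eigenvectors of $K_\omega^\calS$ in decreasing order of eigenvalue. The tests $\calU=\Span\{Fv_i:i\le b\}$ satisfy
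\[
 W(\calS+\calU)\le\sqrt{\lambda_{b+1}(K_\omega^\calS)}.
\]
\item The optimum over all designs satisfies
\begin{equation}
 \frac{\rho}{D}\,\frac{\Lambda_{b+m}}{\Gamma\bigl(\frac{k+b}{m+1}\bigr)}
 \le W_b^\star\le\Lambda_b.
 \label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

The lower bound rests on the following inequality, which Section~\ref{sec:proof} proves.

\begin{theorem}[Reweighting inequality]
\label{thm:reweight}
Let $F$ be any $d\times s$ matrix field, and let $\calN$ be a space of $\R^d$-valued fields of dimension at most $n$. Put $\Delta(\calN)=\sup\{|T\xi|:\xi\in\calB,\ \xi\perp\calN\}$. For every integer $r\ge1$,
\[
 \inf_{\omega\in\Omega}\sqrt{\lambda_r(K_\omega^\calN)}\le\Gamma(n/r)\,\Delta(\calN).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ project onto the orthogonal complement of $\{v_i:i\le b\}$. For $\xi\perp\calS$ and $\psi\in\calS$, we have $u^\top\Pi T\xi=\langle F\Pi u-\psi,\xi\rangle$. Apply weighted Cauchy--Schwarz, minimize over $\psi$, and maximize over $|u|\le1$. This gives
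\begin{equation}
 |\Pi T\xi|^2\le\lambda_{b+1}(K_\omega^\calS)\,\E_\mu[\omega|\xi|^2]
 \qquad(\xi\perp\calS).
 \label{eq:upper}
\end{equation}
If also $\xi\perp\calU$, then $\Pi T\xi=T\xi$. With~\eqref{eq:weight}, this proves part 1 and the upper bound in~\eqref{eq:main}.

Now let $\calU$ be any space of at most $b$ tests, and put $\calN=\calS+\calU$. In $L_2(\omega^{-1}d\mu)$, the difference $K_\omega^\calS-K_\omega^\calN$ is the Gram matrix of the projections of the columns of $F$ onto $\calN\ominus\calS$. Its rank is at most $b$, so Weyl's inequality gives $\lambda_{b+m+1}(K_\omega^\calS)\le\lambda_{m+1}(K_\omega^\calN)$. Theorem~\ref{thm:reweight} yields
\[
 \Lambda_{b+m}\le\Gamma\Bigl(\frac{k+b}{m+1}\Bigr)\Delta(\calN).
\]
Finally, $\Delta(\calN)\le(D/\rho)W(\calN)$ because the residuals in $(\rho/D)\calB$ are admissible. Take the infimum over $\calU$.
\end{proof}

\begin{remark}[The unweighted formula at small radii]
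Let $\sigma_i$ be the singular values of $u\mapsto P_{\calS^\perp}Fu$ in $L_2(\mu)$. The constant weight $\kappa^{-2}$ gives $\Lambda_b\le\kappa\sigma_{b+1}$, the value in \citet[Theorem 10.2]{preciado}. Suppose $\kappa$ is so small that every field of norm $\kappa$ in the range of this map is bounded by $\rho$. If $\sigma_{b+1}>0$, any $b$ tests annihilate such a field in the span of the first $b+1$ left singular directions. Hence $W_b^\star=\Lambda_b=\kappa\sigma_{b+1}$. Thus $\Lambda_b$ agrees with the earlier formula at small radii and extends it to all radii.
\end{remark}

\begin{remark}[Widths of ellipsoids in $L_1$]
\label{rem:widths}
For a linear map $F:\ell_2^s\to L_1$, let $a_b(F)$ be its distance from the maps of rank at most $b$. Let $d_b(F)$ be the Kolmogorov $b$-width of the image of the unit ball. Take $\calS=\{0\}$ and $\kappa=D=1$ in the preceding argument. Lemma~\ref{lem:norm} below and density of bounded functions give
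\[
 a_{b+m}(F)\le\Gamma\bigl(b/(m+1)\bigr)\,d_b(F).
\]
In particular, $a_{2b}\le\sqrt{66}\,d_b$ and $a_b\le(1+o(1))\sqrt{2\ln b}\;d_b$.
\end{remark}

\section{Proof of the Reweighting Inequality}
\label{sec:proof}

If no weight makes the $r$th eigenvalue small, we construct a Gaussian shift whose bias is spread over at least $r$ directions. We then show that $\calN$ cannot approximate the corresponding random field. Truncation handles a large subspace of $\calN$, and the waist inequality handles the remaining dimensions. Throughout, $\E_x$ averages over a standard Gaussian vector $x$ of the appropriate dimension.

\subsection{The dual norm and Gaussian truncation}

Define $\|f\|_*=\max_{\xi\in\calB}\langle f,\xi\rangle$, and let $\dist_*$ be the distance in this norm. The maximum exists because $\calB$ is weakly compact in $L_2$. Membership in $\calB$ depends only on $|\xi|$, so $\E_\mu[|f|\,|\xi|]\le\|f\|_*$ for every scalar, vector or matrix field $\xi\in\calB$.

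\begin{lemma}[Weighted and dual formulas]
\label{lem:norm}
For every field $f$ and every finite-dimensional space $\calN$ of fields of the same shape,
\[
 \|f\|_*^2=\inf_{\omega\in\Omega}\E_\mu\frac{|f|^2}\omega,
 \qquad
 \dist_*(f,\calN)=\max\{\langle f,\xi\rangle:\xi\in\calB,\ \xi\perp\calN\}.
\]
In particular, $\Delta(\calN)=\max_{|u|\le1}\dist_*(Fu,\calN)$.
\end{lemma}

\begin{proof}
The second formula is the minimax theorem for $\langle f-\psi,\xi\rangle$ on $\calN\times\calB$. In the first, the inequality $\le$ follows from~\eqref{eq:weight} and Cauchy--Schwarz.

For the converse, let $a>0$ and put
\[
 t_a=\min\{D,|f|/a\},\qquad \beta_a=(|f|/D-a)_+,\qquad
 Z_a=\kappa^2a+D^2\E_\mu\beta_a.
\]
Then $|f|=(a+\beta_a)t_a$, and $t_a=D$ wherever $\beta_a>0$. Hence $Z_a=\E_\mu[|f|t_a]+a(\kappa^2-\E_\mu t_a^2)$. The weight $\omega=(a+\beta_a)/Z_a$ belongs to $\Omega$. Whenever $\E_\mu t_a^2\le\kappa^2$, we have $t_a\in\calB$ and therefore
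\[
 \E_\mu\frac{|f|^2}{\omega}=Z_a\E_\mu[|f|t_a]
 \le\bigl(\|f\|_*+a(\kappa^2-\E_\mu t_a^2)\bigr)\|f\|_*.
\]
The function $a\mapsto\E_\mu t_a^2$ is continuous and tends to zero at infinity. If it takes the value $\kappa^2$, use that $a$. Otherwise it stays below $\kappa^2$, and we let $a\downarrow0$.
\end{proof}

\begin{lemma}[Gaussian moments and truncation]
\label{lem:gauss}
Every matrix field $f$ satisfies
\begin{equation}
 \sqrt{2/\pi}\,\|f\|_*\le\E_x\|fx\|_*\le(\E_x\|fx\|_*^2)^{1/2}\le\|f\|_*.
 \label{eq:moments}
\end{equation}
If $\Xi\in\calB$ is a matrix field, $L>0$ and $\tau=e^{-L^2/4}$, there is a jointly measurable decomposition
\begin{equation}
 \Xi x=L\eta_x+e_x,\qquad \eta_x\in\calB,\qquad
 \E_x|e_x(z)|^2\le\tau^2|\Xi(z)|^2.
 \label{eq:clip}
\end{equation}
\end{lemma}

\begin{proof}
For a fixed nonzero matrix $M$, the variable $|Mx|^2/|M|^2$ is a convex combination of squares of standard normal variables. Concavity of the square root gives $\E_x|Mx|\ge\sqrt{2/\pi}\,|M|$. If $\xi\in\calB$ attains $\|f\|_*$, averaging $\|fx\|_*\ge\E_\mu[|fx|\,|\xi|]$ proves the first inequality. For the last, average $\|fx\|_*^2\le\E_\mu[|fx|^2/\omega]$ over $x$ and minimize over $\omega$.

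Let $L\eta_x(z)$ be the projection of $\Xi(z)x$ onto the ball of radius $L|\Xi(z)|$. Then $|\eta_x|\le|\Xi|$, so $\eta_x\in\calB$. The function $t\mapsto(\sqrt t-L)_+^2$ is convex. The same convex-combination representation therefore gives, when $\Xi(z)\ne0$,
\[
 \frac{\E_x|e_x(z)|^2}{|\Xi(z)|^2}
 \le\frac2{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+L)^2/2}\,dt\le e^{-L^2/2}.\qedhere
\]
\end{proof}

\subsection{A Gaussian shift spread over many directions}

\begin{lemma}[Balanced shift]
\label{lem:balanced}
Suppose $0<\theta<\inf_\omega\lambda_r(K_\omega^\calN)$. There are $J\ge r$ and an $s\times s$ matrix $\Sigma\succeq0$ with $\tr\Sigma\le J/\theta$ and the following properties.
\begin{enumerate}
\item Some matrix field $\Xi\in\calB$ has all columns orthogonal to $\calN$ and satisfies $\langle F\Sigma^{1/2},\Xi\rangle\ge\sqrt J$.
\item For every $\varepsilon>0$, some matrix field $f$ has all columns of $f-F\Sigma^{1/2}$ in $\calN$ and satisfies
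\[
 \|f\|_*\le(1+\varepsilon)\sqrt J,\qquad
 \|fx\|_*\le(1+\varepsilon)|x|\quad(x\in\R^s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calK$ be the closure of the set of symmetric matrices $K$ such that $K\succeq K_\omega^\calN$ for some $\omega\in\Omega$. Joint convexity of $(a,\omega)\mapsto|a|^2/\omega$ makes $\omega\mapsto u^\top K_\omega^\calN u$ convex for every $u$. Thus $\calK$ is convex. Its members are positive semidefinite and satisfy $\lambda_r(K)\ge\theta':=\inf_\omega\lambda_r(K_\omega^\calN)$.

Choose a continuous $\chi:\R\to[0,1]$ that vanishes on $(-\infty,\theta]$ and equals one on $[\theta',\infty)$. Let $h(\lambda)=\int_\theta^\lambda\chi(t)\,dt/t$, with $h=0$ below $\theta$. This function is nonnegative, continuously differentiable, and tends to infinity. Hence $\tr h(K)$ attains its minimum on $\calK$, say at $K_0$. Its gradient there is $\Sigma=h'(K_0)$ \citep{lewis96}. Put $J=\tr(\Sigma K_0)=\sum_i\chi(\lambda_i(K_0))$. Then
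\[
 J\ge r,\qquad \tr\Sigma\le J/\theta,\qquad
 \Sigma^{1/2}K_0\Sigma^{1/2}=\chi(K_0)\preceq I.
\]
First-order optimality gives $\tr(\Sigma K)\ge J$ for every $K\in\calK$.

Suppose the columns of $f-F\Sigma^{1/2}$ lie in $\calN$. Then $\E_\mu[|f|^2/\omega]\ge\tr(\Sigma K_\omega^\calN)\ge J$ for every $\omega$, so $\|f\|_*\ge\sqrt J$. Apply the dual formula of Lemma~\ref{lem:norm} to the space of matrix fields with columns in $\calN$. This proves part 1.

For $\delta>0$, the definition of $\calK$ supplies $\omega$ with $K_\omega^\calN\preceq K_0+\delta I$. Subtract from each column of $F\Sigma^{1/2}$ its projection onto $\calN$ in $L_2(\omega^{-1}d\mu)$, and call the result $f$. Then
\[
 \E_\mu[f^\top f/\omega]=\Sigma^{1/2}K_\omega^\calN\Sigma^{1/2}
 \preceq\chi(K_0)+\delta\Sigma.
\]
For small $\delta$, the right side has trace at most $(1+\varepsilon)^2J$ and operator norm at most $(1+\varepsilon)^2$. Lemma~\ref{lem:norm} gives part 2.
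\end{proof}

\subsection{The cost of a few arbitrary tests}

We use the Gaussian waist inequality of \citet{gromov}, in the form proved in \citet[Theorem 1.1]{klartag}. For $1\le j\le s$, every continuous map $\R^s\to\R^j$ has a fiber $Z$ such that
\[
 \gamma_s(Z+tB_2^s)\ge\gamma_j(tB_2^j)\qquad(t>0).
\]
Here $\gamma_j$ is standard Gaussian measure and $B_2^j$ is the Euclidean unit ball. Integrating the tails gives $\E_x\dist(x,Z)\le\sqrt j$.

\begin{lemma}[Distance from a subspace]
\label{lem:waist}
Let $p$ be a seminorm on a vector space, and let $f$ map $\R^s$ linearly into that space with $p(fx)\le|x|$. For every subspace $\calU$ of dimension at most $j$,
\[
 \E_x\inf_{y\in\calU}p(fx-y)\ge\E_xp(fx)-2\sqrt j.
\]
\end{lemma}

\begin{proof}
We may assume $\dim\calU=j$. The claim is immediate for $j=0$. It also holds for $j\ge s$, since $\E_xp(fx)\le\sqrt s$. Otherwise identify $\calU$ with $\R^j$ and, for $\delta>0$, put
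\[
 Q_\delta(x)=\min_y\{p(fx-y)+\delta|y|^2\}.
\]
This function is $1$-Lipschitz. Its minimizer $y(x)$ is unique and satisfies $\delta|y(x)|^2\le|x|$, so it depends continuously on $x$. Let $Z=\{x:y(x)=y_0\}$ be the fiber supplied by the waist inequality. On $Z$ we have $p(fx-y_0)\le Q_\delta(x)$. Both sides are $1$-Lipschitz, so for all $x$,
\[
 p(fx-y_0)\le Q_\delta(x)+2\dist(x,Z).
\]
Symmetry of $x$ and convexity of $p$ give $\E_xp(fx)\le\E_xp(fx-y_0)$. Take expectations and let $\delta\downarrow0$ by dominated convergence.
\end{proof}

\subsection{A nearly Euclidean subspace of the tests}

\begin{lemma}[Lewis position and a random section]
\label{lem:lewis}
Let $1\le\dim\calN\le n$, $L>0$ and $\tau=e^{-L^2/4}$. There is a Euclidean norm $[\,\cdot\,]$ on $\calN$ with the following properties.
\begin{enumerate}
\item $[\psi]\le\sqrt n\,\|\psi\|_*$ for every $\psi\in\calN$.
\item Every remainder $e_x$ in~\eqref{eq:clip} satisfies $\E_x\sup_{[\psi]\le1}\langle\psi,e_x\rangle^2\le\tau^2$.
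\item If an integer $j\ge1$ and $A>0$ satisfy $\sqrt n\,(L/A+\tau)<\sqrt{2j/\pi}$, then $[\psi]\le A\|\psi\|_*$ on some subspace of $\calN$ of codimension at most $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to take $n=\dim\calN$. Let the columns of $\Psi$ be a basis of $\calN$, and put $G_\omega=\E_\mu[\Psi^\top\Psi/\omega]$. Let $\mathcal G$ be the closure of the set of symmetric matrices dominating some $G_\omega$. As before, $\mathcal G$ is convex. Its members satisfy $a^\top Ga\ge\|\Psi a\|_*^2$, so their eigenvalues are bounded away from zero. Hence $\ln\det G$ attains its minimum on $\mathcal G$. Change the basis so that a minimizer is $I$, and set $[\Psi a]=|a|$.

For every $\delta>0$, some $\omega\in\Omega$ has $G_\omega\preceq(1+\delta)I$. Cauchy--Schwarz gives
\begin{equation}
 |\E_\mu[\Psi^\top\xi]|^2=\sup_{[\psi]\le1}\langle\psi,\xi\rangle^2
 \le(1+\delta)\E_\mu[\omega|\xi|^2]
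 \label{eq:bessel}
\end{equation}
for all vector fields $\xi$. Apply this to $e_x$, use~\eqref{eq:clip} and~\eqref{eq:weight}, and let $\delta\downarrow0$. This proves part 2.

First-order optimality at $I$ gives $\tr G_\omega\ge n$ for all $\omega$, so $\|\Psi\|_*\ge\sqrt n$. Choose $\Xi_0\in\calB$ such that $M=\E_\mu[\Psi^\top\Xi_0]$ has trace at least $\sqrt n$. Summing~\eqref{eq:bessel} over the columns of $\Xi_0$ and letting $\delta\downarrow0$ gives $|M|\le1$. Therefore
\[
 |M-I/\sqrt n|^2=|M|^2-2\tr M/\sqrt n+1\le0,
\]
and consequently
\begin{equation}
 a^\top x=\sqrt n\,\langle\Psi a,\Xi_0x\rangle\qquad(a,x\in\R^n).
 \label{eq:reproduce}
\end{equation}
For $|a|=1$ we have $\Xi_0a\in\calB$, so taking $x=a$ proves part 1.

For part 3, let $\Theta=\{a:|a|=1,\ \|\Psi a\|_*\le1/A\}$, which we may assume is nonempty. Decompose $\Xi_0x$ by~\eqref{eq:clip}. Equation~\eqref{eq:reproduce} and part 2 give
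\[
 \E_x\max_{a\in\Theta}a^\top x\le\sqrt n\,(L/A+\tau).
\]
For a standard Gaussian $j\times n$ matrix $H$ and a standard Gaussian $x'\in\R^j$, the inequality of \citet{gordon} states that
\[
 \E\min_{a\in\Theta}|Ha|\ge\E|x'|-\E_x\max_{a\in\Theta}a^\top x.
\]
Since $\E|x'|\ge\sqrt{2j/\pi}$, the right side is positive. Thus some $H$ has a kernel disjoint from $\Theta$, and $\Psi(\ker H)$ is the required subspace.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
There is nothing to prove if $\inf_\omega\lambda_r(K_\omega^\calN)=0$. Otherwise fix a positive $\theta$ below this infimum. It suffices to show that $\Delta(\calN)/\sqrt\theta\ge1/\Gamma(n/r)$. Take $J,\Sigma,\Xi,f$ from Lemma~\ref{lem:balanced}; only $f$ depends on $\varepsilon$. Then $\|f\|_*\ge\langle f,\Xi\rangle\ge\sqrt J$, and
\begin{equation}
 \E_x\dist_*(fx,\calN)=\E_x\dist_*(F\Sigma^{1/2}x,\calN)
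 \le\Delta(\calN)\sqrt{J/\theta}.
 \label{eq:distupper}
\end{equation}

\emph{The first bound in~\eqref{eq:Gamma}.}
Lemma~\ref{lem:waist}, applied to $f/(1+\varepsilon)$, and~\eqref{eq:moments} give
\[
 \E_x\dist_*(fx,\calN)\ge\sqrt{2J/\pi}-2(1+\varepsilon)\sqrt{\dim\calN}.
\]
Combine this with~\eqref{eq:distupper}, use $J\ge r$, and let $\varepsilon\downarrow0$. We obtain $\Delta(\calN)/\sqrt\theta\ge\sqrt{2/\pi}-2\sqrt{n/r}$. If $\calN=\{0\}$, there is no subtracted term and the theorem follows, since $\Gamma\ge\sqrt{\pi/2}$. Assume from now on that $\calN\ne\{0\}$.

\emph{The second bound in~\eqref{eq:Gamma}.}
Put $\bar\nu=\max\{1,n/r\}$, $\ell=\ln\bar\nu$, and
\[
 L^2=2\ell+12\ln(1+\ell)+61,\qquad \tau=e^{-L^2/4},\qquad
 A=8L^4\sqrt{\bar\nu},\qquad j=\Bigl\lfloor\frac r{4L^6}\Bigr\rfloor.
\]
We have $\tau^{-1}=e^{61/4}(1+\ell)^3\sqrt{\bar\nu}$, $L^2\le61(1+\ell)$, and $17\cdot61^3<e^{61/4}$. Hence
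\begin{equation}
 17L^6\sqrt{\bar\nu}\,\tau\le1,\qquad\text{and so}\qquad(1+2A)\tau\le L^{-2}.
 \label{eq:parameters}
\end{equation}

We claim that $[\psi]\le A\|\psi\|_*$ on some subspace $\calN_1\subseteq\calN$ of codimension at most $j$. If $j=0$, then $n\le r\bar\nu<4L^6\bar\nu\le A^2$, and part 1 of Lemma~\ref{lem:lewis} applies. If $j\ge1$, then $2j\ge j+1>r/(4L^6)$, and part 3 applies because
\[
 \sqrt n\,(L/A+\tau)\le\sqrt r\Bigl(\frac1{8L^3}+\frac1{17L^6}\Bigr)
 \le\frac{\sqrt r}{4L^3}<\sqrt{\frac{2j}\pi}.
\]

Decompose $\Xi x=L\eta_x+e_x$ by~\eqref{eq:clip}. For fixed $x$, let $\psi_x\in\calN_1$ be a nearest point to $fx$, so that $\|\psi_x\|_*\le2\|fx\|_*$. Since $\Xi x\perp\calN$,
\begin{align*}
 L\dist_*(fx,\calN_1)
 &\ge\langle fx-\psi_x,\Xi x-e_x\rangle\\
 &\ge\langle fx,\Xi x\rangle-\langle fx,e_x\rangle
       -2A\|fx\|_*\sup_{[\psi]\le1}|\langle\psi,e_x\rangle|.
\end{align*}
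The first term has expectation $\langle f,\Xi\rangle\ge\sqrt J$. By~\eqref{eq:clip},
$\E_x\langle fx,e_x\rangle\le\tau\E_\mu[|f|\,|\Xi|]\le\tau\|f\|_*$.
By Cauchy--Schwarz, \eqref{eq:moments}, and part 2 of Lemma~\ref{lem:lewis}, the last subtracted term has expectation at most $2A\tau\|f\|_*$. Thus~\eqref{eq:parameters} gives
\[
 \E_x\dist_*(fx,\calN_1)\ge\sqrt J\,\bigl(L^{-1}-(1+\varepsilon)L^{-3}\bigr).
\]

Apply Lemma~\ref{lem:waist} to the seminorm $\dist_*(\cdot,\calN_1)$ and a complement of $\calN_1$ in $\calN$. Passing from $\calN_1$ to $\calN$ lowers the expected distance by at most $2(1+\varepsilon)\sqrt j\le(1+\varepsilon)\sqrt J\,L^{-3}$. Using~\eqref{eq:distupper} and letting $\varepsilon\downarrow0$, we get
\[
 \frac{\Delta(\calN)}{\sqrt\theta}\ge\frac{1-2L^{-2}}L\ge\frac1{\sqrt{L^2+5}}.
\]
The last step holds because $(L^2+5)(1-2L^{-2})^2=L^2+1-16L^{-2}+20L^{-4}\ge L^2$. This is the second bound.
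\end{proof}

\section{Sharpness of the Budget Tradeoff}
\label{sec:sharp}

Call an instance \emph{centered binary} if $\calP=[0,1]$, $V=1/2$, $g=1$, and $\rho=D=\kappa=1/2$. Let $\Gamma^\star(k,b,m)$ be the least constant such that $\Lambda_{b+m}\le\Gamma^\star W_b^\star$ for all such instances with $\dim\calS\le k$. Both sides are homogeneous in $F$. We may therefore use any centered row field $F$, since a small multiple of it defines nonnegative density ratios.

\begin{lemma}[A trace bound]
\label{lem:trace}
Let $d=1$, and suppose an $\R^s$-valued field $h$ satisfies $h^\top v\perp\calS$ and $T(h^\top v)=v$ for all $v\in\R^s$. Then for $0\le c<s$ and every $\omega\in\Omega$,
\[
 \lambda_{c+1}(K_\omega^\calS)\ge\frac{s-c}{\E_\mu[\omega|h|^2]}.
\]
\end{lemma}

\begin{proof}
The matrix $M=\E_\mu[\omega hh^\top]$ is positive definite. For $\psi\in\calS$, we have $u^\top v=\langle Fu-\psi,h^\top v\rangle$. Hence $(u^\top v)^2\le(u^\top K_\omega^\calS u)(v^\top Mv)$, and the choice $v=M^{-1}u$ gives $K_\omega^\calS\succeq M^{-1}$. The $(c+1)$st smallest eigenvalue of $M$ is at most $\tr M/(s-c)$.
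\end{proof}

\begin{theorem}[Optimal order and limiting constants]
\label{thm:sharp}
Put $\nu=(k+b)/(m+1)$. Uniformly over $k\ge1$ and $b,m\ge0$, we have $\Gamma^\star(k,b,m)=\Theta(\sqrt{\ln(2+\nu)})$. Moreover,
\[
 \Gamma^\star=\sqrt{\pi/2}+O(\sqrt\nu)\quad(\nu\to0),
 \qquad
 \Gamma^\star=(1+o(1))\sqrt{2\ln\nu}\quad(\nu\to\infty).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $\Gamma^\star\le\Gamma(\nu)$. It remains to show that $\Gamma^\star\ge\sqrt{\pi/2}$ always, and that $\Gamma^\star\ge(1-o(1))\sqrt{2\ln\nu}$.

For the first bound we use Grothendieck's spherical example. Let $z$ be uniform on the unit sphere of $\R^s$, with $F(z)=z^\top$ and $\calS=\Span\{1\}$. Since $\E_\mu\omega\le4$, Lemma~\ref{lem:trace} with $h=sz$ gives $\Lambda_{b+m}\ge\sqrt{s-b-m}/(2s)$. On the other hand, $W_b^\star\le\frac12\E_\mu|z_1|$, and $\sqrt s\,\E_\mu|z_1|\to\sqrt{2/\pi}$. Let $s\to\infty$.

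For the second bound, fix $0<\varepsilon<1$ and put $r=m+1$, $q=\lfloor\nu\rfloor$ and $p=\lceil\ln^2q\rceil$. For large $q$, Appendix~\ref{app:vectors} provides $a_1,\ldots,a_q\in\R^p$ with
\begin{equation}
 |a_i|\le(1+\varepsilon)\sqrt p,\qquad
 \max_i|a_i^\top y|\ge(1-\varepsilon)\sqrt{2\ln q}\,|y|\quad(y\in\R^p).
 \label{eq:vectors}
\end{equation}
Place one copy of this family in each block of $(\R^p)^r$. Since $rq\le k+b$, we can append zero vectors to obtain $\bar a_1,\ldots,\bar a_Q\in\R^{pr}$ with $Q=pr+k+b-1$.

Take equiprobable contexts $(i,\sigma)\in\{1,\ldots,Q\}\times\{\pm1\}$. The fields that are odd in $\sigma$ form a $Q$-dimensional space. Decompose it orthogonally as $\mathcal X\oplus\calU\oplus\calS_0$, where
\[
 \mathcal X=\{\sigma\bar a_i^\top y:y\in\R^{pr}\},\qquad
 \dim\calU=b,\qquad\dim\calS_0=k-1.
\]
Set $\calS=\Span\{1\}+\calS_0$ and $s=pr+b$. For a basis $\psi_1,\ldots,\psi_b$ of $\calU$ and $\delta>0$, let $h=(\sigma\bar a_i,\delta\psi_1,\ldots,\delta\psi_b)$. Choose the entries of $F$ to be the basis of $\mathcal X\oplus\calU$ dual to the entries of $h$. Lemma~\ref{lem:trace} gives
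\[
 \Lambda_{b+m}^2\ge\frac{pr-m}{4\|h\|_\infty^2}
 \ge\frac{(p-1)r}{4(1+\varepsilon)^2p+O(\delta^2)}.
\]

If an admissible $\xi$ is orthogonal to $\calS+\calU$, its odd part is $\sigma\bar a_i^\top y$ for some $y$, and $T\xi=(y,0)$. The odd part is bounded by $1/2$. Applying~\eqref{eq:vectors} to each block of $y$ gives
\[
 (W_b^\star)^2\le\frac r{8(1-\varepsilon)^2\ln q}.
\]
Letting $\delta\downarrow0$ yields $(\Gamma^\star)^2\ge(1-1/p)\bigl(\frac{1-\varepsilon}{1+\varepsilon}\bigr)^2\,2\ln q$. The threshold on $q$ depends only on $\varepsilon$, so the bound is uniform.
\end{proof}

\section{Finite-Context Computation}
\label{sec:sdp}

Suppose there are finitely many contexts with known positive masses. The eigenvalue defining $\Lambda_a$ need not be convex in $\omega$. For an integer $a\ge0$, consider instead
\begin{equation}
\begin{aligned}
 P_a=\min_{\alpha\ge0,\ \beta\ge0,\ X}\quad&\kappa^2\alpha+D^2\E_\mu\beta\\
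 \text{subject to}\quad&0\preceq X\preceq I_s,\qquad\tr(I_s-X)\le a,\\
 &(T\xi)^\top X(T\xi)\le\E_\mu[(\alpha+\beta)|\xi|^2]\quad\text{for all }\xi\perp\calS.
\end{aligned}
\label{eq:sdp}
\end{equation}
In a basis of $\calS^\perp$, the last condition is one linear matrix inequality. This is a semidefinite program of polynomial size with compact sublevel sets. For rational data it can be solved to any prescribed additive accuracy in polynomial time.

\begin{theorem}[A computable near-optimal design]
\label{thm:sdp}
Let $0\le b\le a\le c$ be integers, and let $X$ solve~\eqref{eq:sdp}. Let $\calU$ be spanned by the tests $Fv$, where $v$ ranges over orthonormal eigenvectors for the $\min\{c,s\}$ smallest eigenvalues of $X$. Then
\[
 W(\calS+\calU)\le\sqrt{\frac{(c+1)P_a}{c+1-a}}
 \le\frac D\rho\sqrt{\frac{c+1}{c+1-a}}\;
 \Gamma\Bigl(\frac{k+b}{a-b+1}\Bigr)W_b^\star.
\]
\end{theorem}

\begin{proof}
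If $c\ge s$, the left side is zero. Otherwise the trace constraint shows that the $(c+1)$st smallest eigenvalue of $X$ is at least $1-a/(c+1)$. For admissible $\xi\perp\calS+\calU$, the vector $T\xi$ is orthogonal to the selected eigenvectors. Hence
\[
 \Bigl(1-\frac a{c+1}\Bigr)|T\xi|^2\le(T\xi)^\top X(T\xi)
 \le\E_\mu[(\alpha+\beta)|\xi|^2]\le P_a.
\]
For any $\omega\in\Omega$, inequality~\eqref{eq:upper} at budget $a$ gives a feasible point with $X=\Pi$ and $\alpha+\beta=\lambda_{a+1}(K_\omega^\calS)\,\omega$. Thus $P_a\le\Lambda_a^2$. Apply~\eqref{eq:main} with $m=a-b$.
\end{proof}

Table~\ref{tab:budgets} lists several choices. At $b=a=c=0$, the theorem encloses the feasible bias of an existing design within the factor $(D/\rho)\Gamma(k)$, without a mesh of shift directions.

\begin{table}[ht]
\centering\small
\caption{Guarantees of Theorem~\ref{thm:sdp}. The certified bias is at most the last column times $(D/\rho)W_b^\star$. In the final row, $c=O((k+b)/\varepsilon^3)$.}
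\label{tab:budgets}
\begin{tabular}{lll}
\toprule
Parameter $a$ & Added tests $c$ & Factor\\
\midrule
$b$ & $b$ & $\sqrt{b+1}\,\Gamma(k+b)$\\
$b$ & $2b$ & $\sqrt2\,\Gamma(k+b)$\\
$k+2b$ & $2k+4b$ & $\sqrt{132}<11.5$\\
$b+\lceil(k+b)/\varepsilon^2\rceil$ & $\lceil a/\varepsilon\rceil$ & $(1+O(\varepsilon))\sqrt{\pi/2}$\\
\bottomrule
\end{tabular}
\end{table}

The constant in the final row is optimal among all efficient certified procedures, whether or not they use eigenvalues, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Hardness below $\sqrt{\pi/2}$]
\label{prop:hard}
Fix an integer $c\ge0$ and $1\le\gamma<\sqrt{\pi/2}$. Given a rational finite centered binary instance with $\calS=\Span\{1\}$ and a rational $\delta>0$, it is NP-hard to find at most $c$ tests $\calU$ and a number $\widehat C$ such that
\[
 W(\calS+\calU)\le\widehat C\le\gamma W_0^\star+\delta.
\]
\end{proposition}

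\begin{proof}
By \citet[Theorem 1.3]{brs}, approximating $\|M\|_{2\to1}=\max_{\|\eta\|_\infty\le1}|M^\top\eta|$ within any constant factor below $\sqrt{\pi/2}$ is NP-hard. Given a nonzero $n\times p$ matrix $M$ and an integer $q>c$, take equiprobable contexts $(i,j,\sigma)$ with $i\le q$, $j\le n$ and $\sigma=\pm1$. For $u=(u_1,\ldots,u_q)\in(\R^p)^q$, set $(Fu)(i,j,\sigma)=\sigma(Mu_i)_j$, after scaling $M$ so that the density ratios are nonnegative. Maximizing in each block gives
\[
 W_0^\star=\frac{\|M\|_{2\to1}}{2n\sqrt q}.
\]

Let $\eta$ attain $\|M\|_{2\to1}$. The residuals $\xi=\sigma t_i\eta_j/2$ with $t\in[-1,1]^q$ are admissible and orthogonal to $\calS$. Any $c$ tests impose $c$ homogeneous equations on $t$. A vertex of the resulting polytope has at least $q-c$ coordinates equal to $\pm1$. Therefore $W(\calS+\calU)\ge\sqrt{1-c/q}\,W_0^\star$.

Choose $q$ to be a large constant and $\delta$ a small constant multiple of $\max_{i,j}|M_{ij}|/(nq)$. Then $\widehat C$ determines $\|M\|_{2\to1}$ within a factor below $\sqrt{\pi/2}$.
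\end{proof}

\section{Specialization: Binary Forecasts with a Small Margin}
\label{sec:binary}

Let $\calP=[0,1]$, $V\in[\rho,1-\rho]$ and $\kappa=D=1-\rho$, so that the eccentricity is $(1-\rho)/\rho$. Put $\varsigma=\sqrt{V(1-V)}$. Let $\widetilde\Lambda_b$ be the value $\Lambda_b$ computed from $\varsigma F$ and $\varsigma\calS$ with $\kappa=D=1$. Its Gram forms are $\min_{\psi\in\calS}\E_\mu[\varsigma^2(Fu-\psi)^2/\omega]$, with $\E_\mu\omega\le1$.

\begin{proposition}[One centering test]
\label{prop:binary}
For all $b,m\ge0$,
\[
 W_{b+1}^\star\le\widetilde\Lambda_b,
 \qquad
 \widetilde\Lambda_{b+m}\le\sqrt{\frac{1-\rho}\rho}\;
 \Gamma\Bigl(\frac{k+b}{m+1}\Bigr)W_b^\star.
\]
For any $k,b,m$, a constant valid in the second inequality for all instances is at least $\sqrt{(1-\rho)/(2\rho\ln(1/\rho))}$.
\end{proposition}

\begin{proof}
As in the variance bound of \citet{bhatia}, the inequality $(V+\xi)(1-V-\xi)\ge0$ gives $\xi^2\le\varsigma^2+(1-2V)\xi$. After the test $\omega(1-2V)/\varsigma^2$ is calibrated, the field $\eta=\xi/\varsigma$ therefore satisfies $\E_\mu[\omega\eta^2]\le\E_\mu\omega\le1$. Add the $b$ spectral tests $Fv_i$ and apply~\eqref{eq:upper} to $\varsigma F$, $\varsigma\calS$ and $\eta$. This proves the first inequality.

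If $|\eta|\le1$, the residual $\sqrt{\rho/(1-\rho)}\,\varsigma\eta$ is bounded by $\min\{V,1-V\}$ and is thus admissible. The proof of the lower bound in~\eqref{eq:main}, applied to $\varsigma F$ and $\varsigma\calN$, gives the second inequality.

For the last claim, use the spherical instance of Theorem~\ref{thm:sharp} with $V=\rho$. A calibrated mean $q=\rho+\xi$ satisfies $0\le q\le1$ and $\E_\mu q=\rho$. For $|u|=1$ and $\lambda>0$, Jensen's inequality gives
\[
 \exp\bigl(\lambda\E_\mu[q\,u^\top z]/\rho\bigr)
 \le\rho^{-1}\E_\mu e^{\lambda u^\top z}\le\rho^{-1}e^{\lambda^2/(2s)}.
\]
Optimizing $\lambda$ yields $W_b^\star\le\rho\sqrt{2\ln(1/\rho)/s}$. Lemma~\ref{lem:trace} with $h=sz/\varsigma$ gives $\widetilde\Lambda_{b+m}^2\ge\rho(1-\rho)(s-b-m)/s^2$. Let $s\to\infty$.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What is sharp.}
Theorem~\ref{thm:sharp} and Proposition~\ref{prop:hard} concern certificates. The actual bias of a selected design can be smaller than its certified bound. We do not compute an exactly optimal feasible design. With exactly $b$ added tests, our polynomial-time guarantee loses a factor $\sqrt{b+1}$ beyond~\eqref{eq:main}, and we do not know whether that loss is necessary.

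\paragraph{The forecast domain.}
The function $\Gamma$ does not depend on the number of contexts, on $s$, or on $d$. The ratio $D/\rho$ can nevertheless be large for a high-dimensional simplex or a forecast near the boundary. Proposition~\ref{prop:binary} identifies the correct power of the margin for its binary certificate. Forecasts on the boundary are not covered by the lower bound.

\paragraph{Statistical scope.}
The context law is assumed known, and the selected moments are assumed to be calibrated exactly. Fitting and validating those moments requires outcomes and adds sampling error. As in \citet{preciado}, the controller and the conditional outcome law stay fixed across shifts.

\section{Conclusion}

After a change of density, the spectrum of a residual Gram matrix controls the best probability-feasible bias at every residual radius. Apart from the eccentricity of the forecast domain, the loss depends only on the ratio of the competing tests to the surplus tests, and its order and limiting constants are optimal. A budget proportional to $k+b$ suffices for a constant-factor design that one semidefinite program can compute and certify.

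\appendix
\section{Construction of the Vectors in the Sharpness Proof}
\label{app:vectors}

We verify~\eqref{eq:vectors} for fixed $0<\varepsilon<1$, $p=\lceil\ln^2q\rceil$ and large $q$. Draw $a_1,\ldots,a_q$ independently from the standard Gaussian law on $\R^p$. Gaussian concentration bounds the probability that some $|a_i|$ exceeds $(1+\varepsilon)\sqrt p$ by $qe^{-\varepsilon^2p/2}=o(1)$.

Put $t=(1-\varepsilon/2)\sqrt{2\ln q}$. For a fixed unit vector $y$,
\[
 \Pr\{|a_1^\top y|>t\}=q^{-(1-\varepsilon/2)^2+o(1)}\ge q^{-1+\varepsilon/2}.
\]
Hence $\max_i|a_i^\top y|\le t$ has probability at most $\exp(-q^{\varepsilon/2})$. The unit sphere has a $1/p$-net with at most $(3p)^p$ points, and $(3p)^p\exp(-q^{\varepsilon/2})=o(1)$. Thus some realization satisfies the norm bounds and has $\max_i|a_i^\top y|>t$ throughout the net. Passing to an arbitrary unit vector loses at most $2/\sqrt p$, which is less than $(\varepsilon/2)\sqrt{2\ln q}$ for large $q$. This proves~\eqref{eq:vectors}.

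\begin{thebibliography}{99}\small

\bibitem[Bhatia and Davis(2000)]{bhatia}
R.~Bhatia and C.~Davis. A better bound on the variance. \emph{Amer. Math. Monthly}, 107:353--357, 2000.

\bibitem[Bri\"et et~al.(2017)]{brs}
J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017. arXiv:1412.4413.

\bibitem[Carl and Pajor(1988)]{carlpajor}
B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.}, 94:479--504, 1988.

\bibitem[Gordon(1988)]{gordon}
Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Lecture Notes in Math.} 1317, pages 84--106, 1988.

\bibitem[Gromov(2003)]{gromov}
M.~Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13:178--215, 2003.

\bibitem[Grothendieck(1953)]{grothendieck}
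A.~Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo}, 8:1--79, 1953.

\bibitem[Kashin(1977)]{kashin}
B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

\bibitem[Kim et~al.(2022)]{kim}
M.~P. Kim, C.~Kern, S.~Goldwasser, F.~Kreuter, and O.~Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci. USA}, 119(4), 2022.

\bibitem[Kisliakov(1976)]{kisliakov}
S.~V. Kisliakov. On spaces with ``small'' annihilators. \emph{Zap. Nauchn. Sem. LOMI}, 65:192--195, 1976.

\bibitem[Klartag(2017)]{klartag}
B.~Klartag. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.}, 27:130--164, 2017. arXiv:1608.04121.

\bibitem[Lewis(1996)]{lewis96}
A.~S. Lewis. Derivatives of spectral functions. \emph{Math. Oper. Res.}, 21:576--588, 1996.

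\bibitem[Lewis(1978)]{lewis78}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem[Li and Neykov(2026)]{lineykov}
Y.~Li and M.~Neykov. Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238, 2026.

\bibitem[Nemirovski et~al.(1999)]{nrt}
A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86:463--473, 1999.

\bibitem[Nesterov(1998)]{nesterov}
Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160, 1998.

\bibitem[Neykov(2025)]{neykov}
M.~Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{ptj}
A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.}, 97:637--642, 1986.

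\bibitem[Pisier(1978)]{pisier78}
G.~Pisier. Une nouvelle classe d'espaces de Banach v\'erifiant le th\'eor\`eme de Grothendieck. \emph{Ann. Inst. Fourier}, 28:69--90, 1978.

\bibitem[Pisier(1986)]{pisier86}
G.~Pisier. \emph{Factorization of Linear Operators and Geometry of Banach Spaces}. CBMS 60, Amer. Math. Soc., 1986.

\bibitem[Preciado(2026)]{preciado}
V.~M. Preciado. Decision-relevant forecast calibration for predictive control. arXiv:2611.21203, 2026.

\bibitem[Ullrich(2026)]{ullrich}
M.~Ullrich. On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024, 2026.

\bibitem[Varadarajan et~al.(2007)]{vvyz}
K.~Varadarajan, S.~Venkatesh, Y.~Ye, and J.~Zhang. Approximating the radii of point sets. \emph{SIAM J. Comput.}, 36:1764--1776, 2007.

\bibitem[Vershynin(2006)]{vershynin}
R.~Vershynin. Isoperimetry of waists and local versus global asymptotic convex geometries. \emph{Duke Math. J.}, 131:1--16, 2006.

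\bibitem[Zhao et~al.(2021)]{zhao}
S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma, and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}
\end{document}
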